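# The Price of MNAR Calibration: Sample-Size Limits for Conditional Independence Testing with Incomplete Binary Data

Claude

*Autonomous unpublished manuscript*

## Abstract

PAIR-CI (Robinson and Lall, 2026) aims both to use the rows that test-wise deletion discards and to stay calibrated when data are missing not at random (MNAR). We ask how far any conditional independence test can go in this direction. The setting has two fully observed binary test variables, $d$ incomplete binary conditioning variables, and a small fixed effect size. A test must hold its level under every missingness mechanism that depends only on the conditioning variables. It must have power when entries mask themselves independently, with unknown probabilities at most a known $\rho$.

Complete data require order $2^{6d/7}$ rows, and deletion multiplies this by $(1-\rho)^{-d}$. For $\rho\le 7.4\%$, we prove that the optimal multiplier is $(1-\rho)^{-2d/7}$, up to factors polynomial in $d$. For $\rho\ge58.6\%$, the optimal sample size is $2^{d/2}(1-\rho)^{-d}$, in the same sense. At intermediate rates our bounds do not match, but they show that deletion is exponentially suboptimal. For $\rho\le5\%$, the multiplier is entirely a cost of calibration: a test that may assume independent, completely random masking at a known rate needs only $O(2^{6d/7})$ rows.

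## 1 Introduction

Constraint-based causal discovery tests hypotheses $Z\perp Y\mid X$ for conditioning sets of growing size. When missingness depends only on $X$, deleting incomplete rows preserves the null. Deletion is expensive, however. If each of $d$ conditioning variables is missing independently with probability $\rho$, only a fraction $(1-\rho)^d$ of the rows survives.

Robinson and Lall (2026) propose PAIR-CI to recover the lost rows without the false positives caused by faulty imputation. Their test compares two predictive models that share an imputed conditioning set, so that much of the imputation error cancels. They prove an asymptotic size bound for a null concerning the completed data. Under MNAR their evidence is empirical, and it includes an adversarial example in which calibration fails.

This leaves open what a better imputer, learner or statistic could achieve. A calibrated test might be able to use every row, or calibration might confine it to the complete ones. For binary data we show that the truth lies strictly between these possibilities.

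We make three contributions:

1. **A lower bound for every test.** Below an explicit sample size, uniform power under completely random masking forces an asymptotically equal false positive rate under some mechanism that depends only on $X$ (Proposition 1).
2. **A calibrated test that attains the bound at low and high rates.** The test learns the direction of dependence from all rows and validates it on pairs of complete rows. It improves exponentially on deletion for every $\rho\in(0,1)$. Up to polynomial factors in $d$, it is optimal for $\rho\le1-2^{-1/9}$ and for $\rho\ge2-\sqrt2$ (Theorem 4). In the first range, exactly five-sevenths of the exponent lost to deletion can be recovered.
3. **A separation of calibration from information loss.** For known $\rho\le1/20$, the remaining two-sevenths disappear if calibration and power are required only under completely random masking (Theorem 5).

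## 2 Background and Related Work

**Conditional independence tests.** With continuous conditioning variables, a uniformly valid test has no power (Shah and Peters, 2020). With binary $Y,Z$ and $N$ strata, Canonne et al. (2018, Theorem 1.1) show that detecting a small fixed total variation distance from the null takes $\Theta(N^{6/7})$ complete rows. Our lower bound starts from their construction, which combines three matched moments with heavy strata that act as noise.

**Incomplete data in causal discovery.** Strobl et al. (2018) and Witte et al. (2022) give conditions under which test-wise deletion is valid. As far as we know, the best earlier upper bound for our problem is deletion followed by an optimal complete-data test. The best earlier lower bound is the complete-data one. We improve both exponentially.

**Learning from erased coordinates.** Our first signed imputer is the unbiased estimator from lossy population recovery (Dvir et al., 2012; Polyanskiy et al., 2017). The second weights monomials by their inverse probability of being observed, as in Kou et al. (2026). These papers study estimation and learning when the erasure mechanism is trusted.

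**Other borrowed tools.** We use pilot-sample flattening (Diakonikolas and Kane, 2016), holdout randomization (Tansey et al., 2022), permutation within strata (Kim et al., 2022), and Chebyshev moment matching (Wu and Yang, 2019). The high-rate regime resembles testing by learning (Acharya et al., 2015). The trade-off between a large and a small sample has a precedent in closeness testing (Bhattacharya and Valiant, 2015).

## 3 Method

### 3.1 Problem Setting

Let $P$ be a law of $(X,Y,Z)\in\{0,1\}^d\times\{0,1\}^2$. A value $x$ is a *stratum*, with probability $p(x)$, and $l=(y,z)$ is a *label*. We observe $n$ independent rows $(W,Y,Z)$, where $W\in\{0,1,*\}^d$ is $X$ with its missing entries starred. Put

$$N=2^d,\qquad q=1-\rho,\qquad r=\rho/q .$$

Write $\operatorname{cf}(w,w')$ for the number of *conflicts*, meaning coordinates at which $w$ and $w'$ differ and neither is starred.

**Effect size.** Let $c(x)=\operatorname{Cov}(Y,Z\mid X=x)$ and $\operatorname{dep}(P)=\mathbb E|c(X)|$. The null is $\operatorname{dep}(P)=0$. The squared-error Bayes-risk gap $\Delta^*$ that drives the power of PAIR-CI satisfies $4\operatorname{dep}(P)^2\le\Delta^*\le\operatorname{dep}(P)$.

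The total variation distance from $P$ to the null is at most $2\operatorname{dep}(P)$, so the lower bound of Canonne et al. applies to this effect size. Throughout, $\varepsilon\in(0,\varepsilon_0]$ is fixed, where $\varepsilon_0\le1/3000$ is an absolute constant.

**Mechanisms.** We use three nested classes.

- $\mathcal M_X$ contains every mechanism under which the missingness pattern is independent of $(Y,Z)$ given $X$.
- $\mathcal S_\rho$ contains the self-masking mechanisms: given the full row, entries are masked independently, $X_j$ with probability $\theta_j(X_j)\le\rho$.
- $\mathrm{MCAR}(\rho)$ is the case $\theta_j\equiv\rho$. We write $\pi(w\mid x)$ for its masking probabilities.

**Optimal sample size.** Let $n^*$ be the least $n$ for which some test, given $d,\rho,\varepsilon$, has both of the following properties:

- It rejects with probability at most $0.05$ for every null law and every mechanism in $\mathcal M_X$.
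- It rejects with probability at least $0.8$ whenever $\operatorname{dep}(P)\ge\varepsilon$ and the mechanism is in $\mathcal S_\rho$.

### 3.2 Testing Procedure

We first describe a level-$\alpha$ test tuned to $\mathrm{MCAR}(\rho)$. Form $d+9$ disjoint folds whose sizes are independent Poisson variables with mean $m=n/(100(d+9))$. If this requires more than $n$ rows, do not reject. There are $d+7$ pilot folds, one training fold and one validation fold.

**Step 1: Signed imputation.** A signed imputer spreads each row over the strata with weights $g(x,w)$, possibly negative, such that

$$\sum_w g(x,w)\pi(w\mid u)=\mathbf 1\{x=u\}.\tag{1}$$

Each imputer comes with a scale $\zeta\le1$. We use two, for which (1) can be checked coordinate by coordinate.

- **Imputer I**, for $\rho\le1/2$: $g(x,w)=(-r)^{\operatorname{cf}(x,w)}$ and $\zeta=q^d$.
- **Imputer II**, for any $\rho$: $g(x,w)=\prod_j\gamma(x_j,w_j)$ and $\zeta=\max\{1-\rho/2,\,2^{-1/2}\}^d$. Here $\gamma$ equals $1/2$ at a star, $(1+1/q)/2$ at a match and $(1-1/q)/2$ at a conflict.

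Set $\kappa=q^d/\zeta$ and $G=\kappa g$. Let $A_l(x)$ be the sum of $G(x,W_i)$ over training rows with label $l$, and put

$$\hat D(x)=A_{00}(x)A_{11}(x)-A_{01}(x)A_{10}(x).$$

**Step 2: Stratum weights.** Let $\hat V_k(x)$ be the sum of $\phi(x,W_i)$ over pilot fold $k$, where the function $\phi$ is specified in Appendix B.3. Put

$$\bar V(x)=256+2\sum_k|\hat V_k(x)|.$$

**Step 3: Paired validation.** Let $n_x$ be the number of complete validation rows in stratum $x$. Group them, in order of appearance, into $\lfloor n_x/2\rfloor$ disjoint pairs. A pair with labels $l=(y,z)$ and $l'=(y',z')$ receives the score

$$\bar V(x)^{-3}\,\hat D(x)\,n_x\,h(l,l'),\qquad h(l,l')=(y-y')(z-z').$$

**Step 4: Decision.** Let $S$ be the sum of the scores and $S_2$ the sum of their squares. Reject if $S>\sqrt{2S_2\log(1/\alpha)}$.

### 3.3 Unknown Self-Masking

Retaining each observed entry $X_j=b$ with probability $q/(1-\theta_j(b))$ turns self-masking into $\mathrm{MCAR}(\rho)$. These $2d$ probabilities are unknown, so we try all candidates whose entries are multiples of $1/(100nd)$ in $[0,1]$.

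For each candidate, we thin the data and run Section 3.2 at level $\alpha=0.05/(100nd+1)^{2d}$. The *full test* rejects if any run rejects.

## 4 Theoretical Foundations and Guarantees

Proofs are in the appendices. In Propositions 1 and 3 and Theorem 4, $\rho\in(0,1)$ is fixed and $d$ is sufficiently large in terms of $\rho$ and $\varepsilon$. Define

$$\Psi(s)=2^{6/7}\max\{1-s,\;2^{-1/2}\}^{5/7}.$$

This function falls from $2^{6/7}$ at $s=0$ to a floor of $2^{1/2}$.

**Proposition 1 (Power forces miscalibration).** *Consider any sequence of tests with $nq^d\le d^{-7}\Psi(\rho)^d$. Suppose that their power under $\mathrm{MCAR}(\rho)$ is at least $\beta$ against every $P$ with $\operatorname{dep}(P)\ge\varepsilon$. Then their worst-case false positive rate over $\mathcal M_X$ is at least $\beta-o(1)$ as $d\to\infty$.*

**Proposition 2 (Calibration).** *For every $n$ and $d$, every null law and every mechanism in $\mathcal M_X$, the full test rejects with probability at most $0.05$.*

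**Proposition 3 (Power).** *Suppose that $\operatorname{dep}(P)\ge\varepsilon$ and the mechanism is in $\mathcal S_\rho$. The full test has power at least $0.8$ in each of the following cases:*

1. *Imputer I is used, $\rho\le1-2^{-1/9}$, and $n=\lfloor d^{12}\Psi(\rho)^dq^{-d}\rfloor$.*
2. *Imputer II is used and $n=\lfloor d^{12}\Psi(\rho/2)^dq^{-d}\rfloor$.*

Since $\Psi(\rho/2)=\Psi(\rho)=2^{1/2}$ for $\rho\ge2-\sqrt2$, the three propositions give the main result.

**Theorem 4 (The price of MNAR calibration).** *The expected number of complete rows needed under $\mathrm{MCAR}(\rho)$ satisfies*

$$d^{-7}\,\Psi(\rho)^d\;\le\; n^*q^d\;\le\; d^{12}\,\Psi(\rho/2)^d .$$

*Moreover, up to a factor between $d^{-7}$ and $d^{12}$,*

$$n^*=\begin{cases}2^{6d/7}(1-\rho)^{-2d/7}, & 0<\rho\le1-2^{-1/9}\approx0.0741,\\[2pt] 2^{d/2}(1-\rho)^{-d}, & 0.5858\approx2-\sqrt2\le\rho<1.\end{cases}$$

Table 1 compares these bounds with deletion, which needs $nq^d$ of order $\Psi(0)^d$.

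**Table 1: Growth of the required sample size per conditioning variable.** Entries are exponential bases computed from Theorem 4. The complete-data base is $1.811$.

| $\rho$ | Lower bound | Our test | Deletion |
|---|---|---|---|
| 0.05 | **1.838** | **1.838** | 1.907 |
| 0.10 | 1.867 | 1.940 | 2.013 |
| 0.30 | 2.020 | 2.304 | 2.588 |
| 0.60 | **3.536** | **3.536** | 4.529 |

**Theorem 5 (No price under a trusted mechanism).** *Let $0\le\rho\le1/20$ be known. Under $\mathrm{MCAR}(\rho)$, some test using $O_\varepsilon(2^{6d/7})$ rows has level $0.05$ and power $0.8$ against every $P$ with $\operatorname{dep}(P)\ge\varepsilon$.*

This is optimal up to a constant factor, because an analyst with complete data can simulate the masking.

**Proof sketch.** Put $\lambda\asymp n/N$. In the hardest complete-data instances, the evidence comes from about $N\lambda^4$ quadruples of rows that share a stratum. It competes with about $n$ uninformative quadruples.

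A mechanism in $\mathcal M_X$ can forge the labels of any quadruple with at most one nearly complete row. Only a fraction of about $q^{2d}$ of the quadruples therefore counts as evidence. Balancing signal and noise gives

$$N\lambda^4q^{2d}\approx\sqrt{nq^{2d}},\qquad\text{that is,}\qquad n\approx N^{6/7}q^{-2d/7}.$$

Our test matches this structure. Each of its terms uses two complete rows for validation and two arbitrary rows for training.

**Scope.** The results concern worst-case binary laws with $Y$ and $Z$ observed. They determine exponents, and the polynomial factors are not optimized. The search in Section 3.3 takes time $\exp(O(d^2))$.

Proposition 1 uses mechanisms outside $\mathcal S_\rho$, under which some strata are never completely observed. It does not cover tests that need to be calibrated only under self-masking.

## 5 Discussion and Conclusion

The aim of PAIR-CI can be partly achieved with a finite-sample guarantee. In our setting, incomplete rows reduce the required sample size exponentially, while a paired swap keeps the test calibrated over all of $\mathcal M_X$.

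No choice of imputer or learner removes the whole cost. At low missingness rates, two-sevenths of the exponent lost to deletion remain. At every rate, about $2^{d/2}$ complete rows are necessary. At low rates the cost arises even if the departure from MCAR affects an exponentially small part of the population (Remark 1).

Two questions remain open: the exact exponent for $1-2^{-1/9}<\rho<2-\sqrt2$, and the price of calibration over $\mathcal S_\rho$ alone.

# Appendices

The constant $C$ may change from line to line. It may depend on $\rho$ in Appendix A and is absolute elsewhere.

## A Proof of Proposition 1

### A.1 Notation and Setup

A test can ignore rows, so assume $n=\lfloor d^{-7}\Psi(\rho)^dq^{-d}\rfloor$. Put $\lambda=16n/N$.

A *scenario* assigns a label law $Q_x$ to each stratum and a weight $J(x,w)\ge0$ to each masking $w$ of $x$. Drawing $(X,W)$ proportionally to $J$, and then the label from $Q_X$, defines a law $P$ and a mechanism in $\mathcal M_X$. The law is null if every $Q_x$ is a product law.

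A scenario generates a Poisson process of rows with intensity $\sum_xJ(x,w)Q_x(l)$. Apply the given test to $n$ randomly selected and ordered rows of this process, and do not reject if there are fewer. Under a null scenario, the rejection probability is at most the worst-case false positive rate. Under an $\mathrm{MCAR}(\rho)$ scenario with $\operatorname{dep}(P)\ge\varepsilon$ and total weight at least $2n$, it is at least $\beta-o(1)$.

It therefore suffices to construct two random scenarios whose processes are at total variation distance $o(1)$. The first must always be null. The second must be such an alternative with probability $1-o(1)$.

A stratum has *type* $(v,Q)$ if $J(x,w)=v\pi(w\mid x)$ and $Q_x=Q$. Its rows, in random order, form the list $((w_i,l_i))_{i\le k}$ with probability

$$e^{-v}\frac{v^k}{k!}\prod_{i\le k}\pi(w_i\mid x)\prod_{i\le k}Q(l_i).\tag{2}$$

The observed process is the union of the lists, so it is enough to compare their joint laws.

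### A.2 Forging a Stratum

Only strata of odd Hamming weight will receive types. Identify the four labels with the residues $0,2,4,6$ modulo $8$. Give each even stratum the deterministic label specified by its Hamming weight.

Call $w$ *nearly complete* if it has at most six stars. Under $\mathrm{MCAR}(\rho)$ this has probability

$$\pi_0=q^d\sum_{i\le6}\binom di r^i\le Cd^6q^d.$$

If $w$ has at least seven stars, its completions realize eight consecutive Hamming weights. Hence, for every label $l$, it has an even completion $x(w,l)$ with label $l$.

To *forge* an odd stratum $x$ of type $(v,Q)$, do the following.

1. Draw $l^*\sim Q$ and replace $Q_x$ by the point mass at $l^*$.
2. Keep $J(x,w)$ for nearly complete $w$.
3. For every other masking $w$ of $x$, set $J(x,w)=0$. For each label $l$, add $v\pi(w\mid x)Q(l)$ to $J(x(w,l),w)$.

All the label laws involved are now point masses, and so are product laws. We still count the transferred rows in the list of $x$, so the lists of different odd strata remain independent.

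Forging changes only the last product in (2). Nearly complete rows share the label $l^*$, while all other labels are independent draws from $Q$. Averaging over $l^*$ gives the following property.

**(F)** *Forging preserves the probability of every list with at most one nearly complete row.*

### A.3 The Case $q<2^{-1/2}$

For the alternative, give every odd stratum type $(\lambda,Q)$, where $Y=Z$ is a fair coin under $Q$. Then $\operatorname{dep}(P)=1/4$ and the total weight is $8n$. For the null, forge every odd stratum.

By (F), the total variation distance is at most the expected number of lists containing two or more nearly complete rows. Since $n\le d^{-7}N^{1/2}q^{-d}$, this is at most $N(\lambda\pi_0)^2\le Cd^{-2}$.

### A.4 The Case $q\ge2^{-1/2}$

Here $Nq^{2d}\ge1$ and

$$\lambda\le16d^{-7}(Nq^{2d})^{-1/7}\le16d^{-7}.\tag{3}$$

**Step 1: Matching three label moments.** For $|a|\le2$, define

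$$\big(Q_a(00),Q_a(11),Q_a(01),Q_a(10)\big)=\tfrac1{12}(3-a,\;3+a,\;2,\;4).$$

The covariance under $Q_a$ is $(1-a^2)/144$. Let $\Pi_0$ be uniform on $\{-1,1\}$. Let $\Pi_1$ put mass $3/4$ at $0$ and mass $1/8$ at each of $\pm2$. These laws share their first three moments. The covariance is zero under $\Pi_0$ and has absolute value at least $1/144$ under $\Pi_1$.

**Step 2: Matching higher moments with rare strata.** Let $f$ be a polynomial of degree at most $d$ with $|f|\le1$ on $[d^{-2},1]$. By (3), $\lambda<d^{-2}$. The extremal property of the Chebyshev polynomial $\mathcal T_d$ gives

$$|f(\lambda)|\le\mathcal T_d\!\left(\frac{1+d^{-2}}{1-d^{-2}}\right)\le\left(\frac{d+1}{d-1}\right)^d\le9.$$

By the Hahn–Banach and Riesz theorems, there is a signed measure $\sigma'$ on $[d^{-2},1]$ with total variation norm at most $9$ that reproduces evaluation at $\lambda$ for all polynomials of degree at most $d$. Put $\sigma(dv)=e^{v-\lambda}(\lambda/v)^4\sigma'(dv)$. Then

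$$\int e^{-v}v^k\,\sigma(dv)=e^{-\lambda}\lambda^k\quad(4\le k\le d),\qquad \|\sigma\|\le25\lambda^4d^8\le\lambda.\tag{4}$$

Write $\sigma=\sigma_+-\sigma_-$ for its Jordan decomposition.

**Step 3: The two priors.** For $b\in\{0,1\}$, assign types to the odd strata independently, as follows.

- *Heavy*, with probability $\lambda$: weight $1$ and uniform labels.
- *Light*, with probability $1/2$: type $(\lambda,Q_a)$ with $a\sim\Pi_b$.
- *Rare*, with probability $\|\sigma\|/2$: type $(v,Q_a)$, with $(v,a)$ governed by the subprobability measure $\frac12(\sigma_+\otimes\Pi_{1-b}+\sigma_-\otimes\Pi_b)$.
- *Empty* otherwise: weight $0$.

For $b=0$, forge every rare stratum. All label laws are then product laws, so this scenario is always null.

For $b=1$, the mechanism is $\mathrm{MCAR}(\rho)$. By Chebyshev's inequality, with probability $1-o(1)$ there are at least $N/8$ light strata and at most $2N\lambda$ heavy or rare strata. The total weight then lies between $N\lambda/8=2n$ and $5N\lambda/2$, and

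$$\operatorname{dep}(P)\ge\frac{N\lambda/8}{144\cdot5N\lambda/2}=\frac1{2880}\ge\varepsilon.$$

**Step 4: Comparing the lists.** Let $\mathbb L_b$ be the law of the list of one odd stratum. Before forging, the difference between the two type distributions is

$$\tfrac12(\delta_\lambda-\sigma)\otimes(\Pi_1-\Pi_0).$$

Integrate (2) against this measure. The result vanishes for $k\le3$, because the label product is a polynomial of degree at most three in $a$. It vanishes for $4\le k\le d$ by (4).

Forging affects only rare strata and, by (F), only lists with at least two nearly complete rows. Using $v\le1$ and (4), we obtain for every list

$$|\mathbb L_1-\mathbb L_0|\le C\lambda^4d^8\,\frac{\prod_i\pi(w_i\mid x)}{k!}\;\mathbf 1\{k>d\text{ or at least two }w_i\text{ are nearly complete}\}.$$

The heavy type gives $\mathbb L_1\ge\lambda e^{-1}4^{-k}\prod_i\pi(w_i\mid x)/k!$. Summing over maskings and over the $4^k$ label sequences yields

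$$\chi^2(\mathbb L_0\,\|\,\mathbb L_1)\le C\lambda^7d^{16}\sum_{k\ge0}\frac{16^k}{k!}\big(\mathbf 1\{k>d\}+k^2\pi_0^2\big)\le C\lambda^7d^{28}q^{2d}.$$

The last step uses $\sum_{k>d}16^k/k!\le e^{32}2^{-d}\le e^{32}q^{2d}$.

By (3), the sum of these divergences over all odd strata is $O(d^{-21})$. Since $1+\chi^2$ multiplies over independent lists, the joint laws are at total variation distance $o(1)$. ∎

**Remark 1 (The null is nearly MCAR).** Forging preserves the intensity of each $w$, so missingness patterns have exactly their $\mathrm{MCAR}(\rho)$ frequencies. The rare strata have expected total weight at most $25N\lambda^4d^8$. By (3) and Markov's inequality, with probability $1-o(1)$ the null mechanism equals $\mathrm{MCAR}(\rho)$ outside strata of total probability at most $(2q^2)^{-3d/7}$. This is exponentially small when $\rho<1-2^{-1/2}$.

## B Proofs of Propositions 2 and 3

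We analyze the test as if enough rows were always available, so that the folds are independent Poisson processes. Running out of rows has probability at most $0.01$ by Markov's inequality, and it can only prevent a rejection.

### B.1 Proof of Proposition 2

For every candidate in Section 3.3, the thinned data still have a mechanism in $\mathcal M_X$. Condition on the pilot and training folds and on all vectors $W$ in the validation fold. The labels of complete validation rows are then independent, with law $P(\cdot\mid X=x)$ in stratum $x$.

Under the null, swapping the two $Y$-values within a pair preserves their joint law with the $Z$-values and negates $h$. Given their absolute values, the nonzero scores therefore have independent fair signs. Hoeffding's inequality bounds the rejection probability by $\alpha$. A union bound over the candidates completes the proof. ∎

### B.2 A General Power Bound

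Under $\mathrm{MCAR}(\rho)$, each fold has intensity $\Lambda(w,l)=m\sum_uP(u,l)\pi(w\mid u)$. Put

$$m_e=\kappa m,\qquad \mu(x)=m_ep(x),\qquad V(x)=\int\phi(x,w)\,d\Lambda,\qquad \Sigma=\sum_xV(x).$$

The fields $A_l$ are independent for different labels. By (1), $\mathbb EA_l(x)=m_eP(x,l)$, and hence $\mathbb E\hat D(x)=\mu(x)^2c(x)$. Their covariances are

$$\Gamma_l(x,x')=\sum_wG(x,w)G(x',w)\Lambda(w,l).$$

**Lemma 6.** *Suppose that, for all $x$ and $l$,*

$$\mu(x)\le V(x),\quad \Gamma_l(x,x)\le V(x),\quad \sum_{x'}|\Gamma_l(x,x')|\le BV(x),\quad \int\phi(x,w)^2d\Lambda\le32V(x).\tag{5}$$

*Let $\tau=\log(1/\alpha)\ge1$ and $\operatorname{dep}(P)\ge\varepsilon$. There is an absolute constant $C$ such that the test of Section 3.2 rejects with probability at least $0.9$ whenever*

$$\frac{(\varepsilon m_e)^4}{d^3(N+\Sigma)^3}\ge C\left(\frac{\sqrt{\tau m_e}}{\zeta}+B\right).\tag{6}$$

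*Proof.* **Step 1: The pilot folds.** If $V(x)\ge256$, Chebyshev's inequality gives $\Pr(\hat V_k(x)<V(x)/2)\le1/2$. Thus $\bar V(x)\ge V(x)$ for all $x$, except with probability $2^d2^{-d-7}<0.01$.

Also $\mathbb E|\hat V_k(x)|\le C(1+V(x))$, so $\sum_x\bar V(x)\le Cd(N+\Sigma)$ with probability at least $0.99$. Condition on pilot folds satisfying both events, and define

$$I=\sum_x\bar V(x)^{-3}\mu(x)^4c(x)^2.$$

Hölder's inequality gives $\varepsilon m_e\le\sum_x\mu|c|^{1/2}\le I^{1/4}(\sum_x\bar V)^{3/4}$. Hence

$$I\ge\frac{(\varepsilon m_e)^4}{Cd^3(N+\Sigma)^3}.\tag{7}$$

**Step 2: The validation fold.** Let $H(x)$ be $n_x$ times the sum of $h$ over the pairs in stratum $x$, so that $S=\sum_x\bar V^{-3}\hat DH$. The variables $H(x)$ are independent of one another and of $\hat D$. The count $n_x$ is Poisson with mean $\nu=\zeta\mu(x)$.

Let $f(k)=k\lfloor k/2\rfloor$. Then $k(k-1)/2\le f(k)\le k(k-1)$. Since $\mathbb Eh=2c(x)$,

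$$\mathbb EH(x)=b_x\,\zeta^2\mu(x)^2c(x)\quad\text{for some }b_x\in[1,2].$$

In particular, $\mathbb ES\ge\zeta^2I$.

The Poisson Poincaré inequality states that $\operatorname{Var}f(n_x)\le\nu\,\mathbb E(f(n_x+1)-f(n_x))^2$ (Last and Penrose, 2017). As $0\le f(k+1)-f(k)\le2k$, this variance is at most $4\nu^2(1+\nu)$. Also $\mathbb E[n_x^2\lfloor n_x/2\rfloor]\le\nu^3+2\nu^2$. By the law of total variance and $\nu\le\mu\le\bar V$,

$$\operatorname{Var}H(x)+\mathbb E[n_x^2\lfloor n_x/2\rfloor]\le C\zeta^2\mu(x)\bar V(x)^2.$$

Finally, (5) gives $\mathbb EA_l(x)^2\le2\bar V(x)^2$, and so $\mathbb E\hat D(x)^2\le16\bar V(x)^4$. Therefore

$$\mathbb ES_2+\mathbb E\operatorname{Var}(S\mid\hat D)\le C\zeta^2\sum_x\mu(x)=C\zeta^2m_e.\tag{8}$$

**Step 3: The training fold.** We have $\mathbb E[S\mid\hat D]=\sum_xa(x)\hat D(x)$ with $a=\bar V^{-3}\,\mathbb EH$. For $l\ne l'$, the covariance of $A_l(x)A_{l'}(x)$ and $A_l(x')A_{l'}(x')$ is

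$$\Gamma_l(x,x')\,\mathbb E[A_{l'}(x)A_{l'}(x')]+\mathbb EA_l(x)\,\mathbb EA_l(x')\,\Gamma_{l'}(x,x').$$

Its absolute value is at most $2\bar V(x)\bar V(x')(|\Gamma_l(x,x')|+|\Gamma_{l'}(x,x')|)$. Apply $2|st|\le s^2+t^2$ to $s=a(x)\bar V(x)$ and $t=a(x')\bar V(x')$, and then use (5). This gives

$$\operatorname{Var}\mathbb E[S\mid\hat D]\le CB\sum_xa(x)^2\bar V(x)^3\le CB\zeta^4I.\tag{9}$$

**Step 4: Conclusion.** By (8), (9) and the inequalities of Markov and Chebyshev, with conditional probability at least $0.98$,

$$S_2\le C\zeta^2m_e\qquad\text{and}\qquad S\ge\zeta^2I-C\zeta\sqrt{m_e}-C\zeta^2\sqrt{BI}.$$

If the constant in (6) is large enough, (7) now implies $S>\sqrt{2S_2\tau}$. The failure probabilities, including that of running out of rows, sum to less than $0.1$. ∎

### B.3 Proof of Proposition 3

One candidate in Section 3.3 is within $1/(100nd)$ of every true retention probability. Coupling the $nd$ thinning decisions shows that its data agree with exact $\mathrm{MCAR}(\rho)$ data with probability at least $0.99$. For the stated sample sizes, $\tau=O_\rho(d^2)$, so $\tau\le d^3$ for large $d$. It remains to check (5) and (6).

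**Imputer I.** Here $\kappa=1$. Take $\phi=g^2$. The identities $\rho-qr=0$ and $\rho+qr^2=r$ give, coordinate by coordinate,

$$\mathbb E[g(x,W)g(x',W)\mid X=u]=\mathbf 1\{x=x'\}\,r^{\operatorname{cf}(x,u)}.$$

Thus every $\Gamma_l$ is diagonal and $V(x)=\sum_u\mu(u)r^{\operatorname{cf}(x,u)}$. Since $0\le\phi\le1$, (5) holds with $B=1$. Moreover $\Sigma=m(1+r)^d=mq^{-d}$.

For large $d$, (6) follows from

$$m\ge d^{10}\max\{N^{6/7}q^{-2d/7},\;q^{-8d}\}.$$

The first term is the larger when $q\ge2^{-1/9}$, and it then equals $\Psi(\rho)^dq^{-d}$. The sample size in part 1 therefore suffices.

**Imputer II.** For one coordinate, whatever the true value,

$$\mathbb E\sum_{x_j}\gamma(x_j,W_j)^2=\frac{1-\rho/2}{q},\qquad \mathbb E\Big(\sum_{x_j}|\gamma(x_j,W_j)|\Big)^2=\frac{1+\rho q}{q}.$$

Define matrices $T_1$ and $T_2$ by

$$\mathbb E[g(x,W)^2\mid X=u]=\Big(\frac{1-\rho/2}{q}\Big)^dT_1(x,u),$$

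$$\mathbb E\Big[|g(x,W)|\sum_{x'}|g(x',W)|\;\Big|\;X=u\Big]=\Big(\frac{1+\rho q}{q}\Big)^dT_2(x,u).$$

Their entries are nonnegative, depend only on $\operatorname{cf}(x,u)$, and sum to one over $x$. Both matrices are therefore doubly stochastic. Since $\zeta\ge(1-\rho/2)^d$,

$$\int G(x,w)^2d\Lambda\le(T_1\mu)(x),\qquad \sum_{x'}|\Gamma_l(x,x')|\le B\,(T_2\mu)(x),\qquad B=\frac{(5/4)^d}{\zeta}.$$

We need a majorant of $\mu$, $T_1\mu$ and $T_2\mu$ that also controls the variance of its own estimator. Following the iteration of Rubio de Francia (1984), put

$$T=\frac{T_1+T_2}2,\qquad L=4\sum_{k\ge0}2^{-k}T^k,\qquad \phi(x,w)=\sum_{x'}L(x,x')G(x',w).$$

The matrix $L$ has row and column sums $8$. Entrywise, it dominates the identity, $T_1$ and $T_2$, and it satisfies $LT_1\le2LT\le4L$. By (1), $V=L\mu$. By Cauchy–Schwarz,

$$\int\phi(x,w)^2d\Lambda\le8(LT_1\mu)(x)\le32V(x).$$

So (5) holds, with $\Sigma=8m_e$.

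If $m_e\ge N^{6/7}$, then $B\le\sqrt{m_e}/\zeta$, because $5/4<2^{3/7}$. For large $d$, (6) therefore follows from

$$m_e\ge d^{10}\max\{N^{6/7}\zeta^{-2/7},\;\zeta^{-2}\}.$$

The first term is the larger because $\zeta\ge N^{-1/2}$. As $mq^d=m_e\zeta$, the requirement is $mq^d\ge d^{10}N^{6/7}\zeta^{5/7}=d^{10}\Psi(\rho/2)^d$. The sample size in part 2 meets it. ∎

## C Proof of Theorem 5

### C.1 The Statistic

By masking further entries, assume $\rho=1/20$, so that $r=1/19$. Put $s=1/50$. Use a pilot fold and a main fold, each a Poisson process with intensity $\Lambda$ and mean size $m=n/200$. In this appendix, $\mu=mp$, and $\phi$ and $V$ are defined afresh.

Call $w$ *typical* if it has at most $k_0=\lceil d/20\rceil$ stars. This has probability at least $1/2$, since a binomial median is at most the ceiling of the mean (Kaas and Buhrman, 1980).

Let $\phi(w,w')$ equal $s^{\operatorname{cf}(w,w')}$ if $w'$ is typical and $r^{2\operatorname{cf}(w,w')}$ otherwise. Put

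$$\hat V(w)=\sum_{\text{pilot}}\phi(w,W_i),\qquad V(w)=\mathbb E\hat V(w),\qquad \omega(w)=(1+\hat V(w))^{-3}.$$

Since $s\ge r^2$ and $\rho+qr^2=r$,

$$\sum_x\mu(x)r^{\operatorname{cf}(w,x)}=\int r^{2\operatorname{cf}(w,w')}d\Lambda(w')\le V(w).\tag{10}$$

In particular, $\mu(x)\le V(x)$. Since $0\le\phi\le1$, we have $\mathbb Ee^{-\hat V}\le e^{-(1-1/e)V}$. Hence $\Pr(\hat V\le V/2)\le e^{-V/8}$, and

$$\mathbb E\,\omega(w)^2\le C(1+V(w))^{-6}.\tag{11}$$

Define

$$F(w_1,\dots,w_4)=\mathbf 1\{\text{all }w_i\text{ are typical}\}\min_i\omega(w_i).$$

Starring additional entries cannot increase $\omega$ or $F$.

We next correct $F$ for the possibility that the four rows come from different strata. Introduce a symbol $\bullet$ that conflicts with both $0$ and $1$. For $\xi\in\{0,1,\bullet\}^d$, let $w^\xi$ be $w$ with all entries that conflict with $\xi$ starred. For every function $\psi$,

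$$\mathbb E\big[(-r)^{\operatorname{cf}(\xi,W)}\psi(W^\xi)\mid X=u\big]=\mathbf 1\{\xi=u\}\,\mathbb E[\psi(W)\mid X=u].\tag{12}$$

Indeed, if $\xi_j\ne u_j$, then $W^\xi_j$ is always a star, and coordinate $j$ contributes an independent factor with mean $\rho-qr=0$. Put

$$\tilde F(w_1,\dots,w_4)=\sum_\xi(-1)^{\#\{j:\xi_j=\bullet\}}F(w_1^\xi,\dots,w_4^\xi)\prod_{i=1}^4(-r)^{\operatorname{cf}(\xi,w_i)}.$$

Let $h_4$ be the symmetrization of $h(l_1,l_2)h(l_3,l_4)$, and let $f=\tilde Fh_4$. The statistic $U$ is the sum of $f$ over ordered quadruples of distinct rows in the main fold.

For a symmetric kernel of order four on a Poisson process, Reitzner and Schulte (2013) give

$$\mathbb EU=\int f\,d\Lambda^4,\qquad \operatorname{Var}U=\sum_{j=1}^4j!\binom4j^2\int f_j^2\,d\Lambda^j,\qquad f_j=\int f\,d\Lambda^{4-j}.\tag{13}$$

We apply these formulas conditionally on the pilot fold.

### C.2 The Mean

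By (12),

$$\mathbb E[U\mid\text{pilot}]=4\sum_x\mu(x)^4c(x)^2\bar F(x),$$

where $\bar F(x)$ averages $F$ over four independent maskings of $x$. This mean is zero under the null.

Let $V^\circ(x)$ be the average of $\hat V(W)$ over a masking $W$ of $x$ conditioned to be typical. Jensen's inequality gives $\bar F(x)\ge2^{-4}(1+4V^\circ(x))^{-3}$.

Fix a typical pattern, mask each $x$ by it, and sum $V$ over $x$. Typical pilot rows contribute at most $m4^{k_0}(1+s)^d$. By the equality in (10), the others contribute at most $m2^{k_0}(1+r)^d$. Thus $\mathbb E\sum_xV^\circ(x)\le6m(1.1)^d$.

Markov's inequality and the Hölder argument for (7) show that, if $\operatorname{dep}(P)\ge\varepsilon$, then with probability at least $0.99$,

$$\mathbb E[U\mid\text{pilot}]\ge\frac{(\varepsilon m)^4}{C\,(N+m(1.1)^d)^3}.\tag{14}$$

### C.3 The Variance

We show that every term of (13) has expectation at most $Cm$, for every $P$.

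**The term $j=4$.** Consider a coordinate at which the four rows show $a$ zeros and $b$ ones. The three choices of $\xi$ at this coordinate carry weights $(-r)^b$, $(-r)^a$ and $-(-r)^{a+b}$.

If $ab=0$, two choices produce the same starred column and cancel, leaving weight one. Otherwise their total absolute weight satisfies

$$r^a+r^b+r^{a+b}\le s^{ab/4}.$$

To check this, take $(a,b)=(1,1),(1,2),(1,3),(2,2)$. The left sides are below $0.11,\ 0.06,\ 0.0528,\ 0.006$. The right sides are at least $0.37,\ 0.14,\ 0.0531,\ 0.02$.

The sum of $ab$ over coordinates is $K=\sum_{i<i'}\operatorname{cf}(w_i,w_{i'})$. Monotonicity of $F$ therefore gives $\tilde F^2\le F^2s^{K/2}$. Some row has at most $K/2$ conflicts with the other three, and all rows are typical when $F\ne0$. Hence

$$f^2\le\sum_{i=1}^4\omega(w_i)^2\prod_{i'\ne i}\phi(w_i,w_{i'}).$$

By (11), $\mathbb E\int f^2d\Lambda^4\le4\int\mathbb E[\omega(w)^2]\,V(w)^3d\Lambda\le Cm$.

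**The terms $j\le3$.** By (12), integrating out a row forces $\xi$ to equal that row's stratum. Using monotonicity again,

$$|f_j|\le\sum_x\mu(x)^{4-j}\min\{\omega(w_1),\omega(x)\}\prod_{i\le j}r^{\operatorname{cf}(x,w_i)}.$$

Apply Cauchy–Schwarz with weights $\mu(x)r^{\operatorname{cf}(x,w_1)}$. Then integrate over rows $2,\dots,j$, using (10) and $\mu\le V$. This yields

$$\int f_j^2d\Lambda^j\le\int V(w_1)\sum_x\mu(x)r^{\operatorname{cf}(x,w_1)}V(x)^{5-j}\min\{\omega(w_1),\omega(x)\}^2\,d\Lambda(w_1).$$

By (11), the expectation of the squared minimum is at most $C(1+V(w_1))^{-2}(1+V(x))^{-4}$. One more use of (10) bounds the expected integral by $Cm$.

### C.4 Conclusion

We have shown that $\mathbb E\operatorname{Var}(U\mid\text{pilot})\le C_1m$ for an absolute constant $C_1$. By Chebyshev's inequality, $U$ is within $10\sqrt{C_1m}$ of its conditional mean with probability at least $0.99$.

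Reject when $U>10\sqrt{C_1m}$, and do not reject if the folds require more than $n$ rows. The level is at most $0.01$. By (14), the power is at least $0.97$ once

$$m\ge C\big(N^{6/7}\varepsilon^{-8/7}+(1.1)^{6d}\varepsilon^{-8}\big).$$

Since $1.1^6<1.78<2^{6/7}$, the right side is $O_\varepsilon(2^{6d/7})$. ∎
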